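# A Sharp Stability Threshold for Critic Regularization in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

With function approximation, temporal difference learning can diverge when it backs up actions that the data rarely take. One-step RL avoids this failure by evaluating only the behavioral policy. Eysenbach et al. (2023) showed that, for a tabular critic, critic regularization with coefficient $\lambda=1$ is equivalent to one-step RL. We ask whether it also inherits the *stability* of one-step RL, and we determine the coefficients for which it can. Let $\lambda_*=(1-\sqrt{1-\gamma^2})/2$. Endpoints aside, some critic loss makes the regularized updates converge on every convex function class exactly when $\lambda_*<\lambda<1-\lambda_*$. If the class contains the tabular solution, the condition becomes $\lambda>\lambda_*$. At $\lambda=1/2$, the squared loss contracts at the on-policy rate $\gamma$, even with a greedy actor and without Bellman completeness or action coverage. This gives a variant of linear Q-learning that converges for arbitrary features, with a coefficient that needs no tuning.

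## 1 Introduction

Offline RL methods must be kept from trusting their own extrapolations. *One-step RL* does this by fitting the Q-function of the behavioral policy and improving the policy once. *Critic regularization* keeps the multi-step backup, but lowers the values of the actor's actions and raises those of the dataset's actions. Eysenbach et al. (2023) connected the two. With their classifier critic and coefficient $\lambda=1$, the regularized updates are a reparametrized form of policy evaluation for the behavioral policy.

That connection is tabular, while a main attraction of one-step RL appears only with function approximation. Its critic is trained on-policy, so it converges for any linear features (Tsitsiklis and Van Roy, 1997). Off-policy critics have no such guarantee (Baird, 1995). If the regularized critic is an on-policy critic in disguise, is it stable too? If so, how much regularization does this take?

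We show that the right coefficient depends on the critic loss. For the squared loss it is $1/2$. Write $V_Q(s)=\max\{0,\max_aQ(s,a)\}$ and consider

$$
Q_{t+1}\in\arg\min_{Q\in\mathcal F}\ \mathbb E\Big[\big(Q(s,a)-r-\gamma V_{Q_t}(s')\big)^2+\tfrac12\big(V_Q(s)^2-Q(s,a)^2\big)\Big].
$$

On trajectory data, the map $V_{Q_t}\mapsto V_{Q_{t+1}}$ is a $\gamma$-contraction for every convex class $\mathcal F$. If $1/2$ is replaced by $0$ or by $1$, the iteration can diverge for every $\gamma>0$.

Our main contribution is to find the stable coefficients over all smooth Bregman losses that implement the same tabular update:

| Coefficient | Class contains the tabular solution | Arbitrary convex class |
|---|---|---|
| $\lambda<\lambda_*$ | no loss is stable | no loss is stable |
| $\lambda_*<\lambda<1-\lambda_*$ | squared loss is stable | squared loss is stable |
| $1-\lambda_*<\lambda\le1$ | power loss of degree $1/\lambda$ is stable | no loss is stable |

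The classifier loss itself is stable for no coefficient. We also show that the stable method is not one-step RL under another name: its return can be exponentially larger.

## 2 Related Work

Our starting point is the regularized critic of Eysenbach et al. (2023), which is modeled on CQL (Kumar et al., 2020). Near-optimality guarantees for related methods with function approximation assume Bellman completeness, meaning that the class is closed under backups (Cheng et al., 2022; Liu et al., 2026). The penalty of CQL is linear in $Q$. For a fixed actor and linear features it only adds a constant to each update, so it cannot make an unstable iteration contract.

Convergence for arbitrary features is classical for on-policy evaluation and for optimal stopping (Tsitsiklis and Van Roy, 1997, 1999). We follow their plan of composing a contracting backup with a nonexpansive fit. Our new step is that the penalty makes the fit nonexpansive even after maximizing over actions. Melo et al. (2008) prove convergence of linear Q-learning by assuming that the behavioral feature covariance dominates $\gamma^2$ times the greedy one. Asadi et al. (2023) analyze general losses by comparing the curvature of the fit with its dependence on the target.

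The closest work stabilizes Q-learning with a ridge penalty (Zhang et al., 2021; Lim and Lee, 2024; Yang et al., 2026; Lee and Lim, 2026). The required coefficient depends on the features, and the penalty shrinks values even on-policy, which can make the solution uninformative (Manek and Kolter, 2022). Diddigi et al. (2019) shrink the predicted values, using a coefficient that depends on the distribution mismatch. Our coefficient is a universal constant, and our penalty vanishes on positive critics when the actor is the behavioral policy.

Other methods reweight the data. Van der Laan and Kallus (2026) restore contraction for policy evaluation with an estimated occupancy ratio. The ratio estimator they use contracts in generalized KL divergence, an idea related to our case $q=1$. They recover the unregularized value of a fixed policy. We estimate no ratio and allow a greedy actor, but we recover the regularized value.

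Exchanging a classification loss for another Bregman loss is standard in density ratio estimation (Sugiyama et al., 2012). The weight in Eq. (3) below is a relative density ratio in the sense of Yamada et al. (2011).

## 3 Preliminaries

We first describe the data and the actor, and then place the classifier critic in a family of losses.

### 3.1 Notation

The MDP has finitely many states and actions, discount $\gamma\in(0,1)$, and rewards $r(s,a)>0$. Our convergence results for the squared loss do not use the sign of $r$. The probabilities $P(s'\mid s,a)$ may sum to less than one, with the remainder representing termination.

The data distribution is $p(s,a)=p(s)\beta(a\mid s)$, with $p(s)>0$. Actions with $\beta(a\mid s)=0$ are allowed. We assume *trajectory data*:

$$
\sum_{s,a}p(s,a)P(s'\mid s,a)\le p(s')\quad\text{for all }s'. \tag{1}
$$

This holds for a stationary distribution of $\beta$. It also holds for the empirical MDP of any finite set of complete episodes.

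At state $s$, the actor draws a nonempty set $B$ of candidate actions from a fixed state-dependent distribution and takes the best candidate. Singletons give an arbitrary fixed policy $\pi$. The full action set gives the greedy actor. Define

$$
M_Q(s,B)=\max\Big\{0,\max_{a\in B}Q(s,a)\Big\},\qquad V_Q(s)=\mathbb E_B[M_Q(s,B)].
$$

Expectations $\mathbb E$ and $L^2$ norms $\|\cdot\|$ of functions are over $(s,a)\sim p$ and $B$.

### 3.2 Examples of Critic Losses

A *loss* is specified by a $C^1$ function $g$ on $(0,\infty)$ with $g'>0$. Let $\Psi'(x)=xg'(x)$. Then $\Psi(Q)-yg(Q)$ is a Bregman loss, minimized at $Q=y$. For $\lambda\in[0,1]$, its regularized version is

$$
\mathcal L(Q,y)=\mathbb E[\Psi(Q)-yg(Q)]+\lambda\big(\mathbb E[\Psi(M_Q)]-\mathbb E[\Psi(Q)]\big). \tag{2}
$$

**Classifier loss.** Take $g(x)=\log\frac{x}{1+x}$ and $\Psi(x)=\log(1+x)$. For a fixed policy, Eq. (2) is exactly the regularized critic loss of Eysenbach et al. (2023).

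**Power losses.** For $q\ge1$, take $g'(x)=x^{q-2}$ and $\Psi(x)=x^q/q$. Degree $1$ is the Poisson loss $Q-y\log Q$. Degree $2$ is the squared loss, with $g(x)=x$. Critics may take any real value under the squared loss, and are positive under the other losses.

A table cannot distinguish these losses. For a fixed policy, setting the derivative of Eq. (2) to zero gives the same update for every $g$:

$$
Q(s,a)\leftarrow y(s,a)\,\frac{\beta(a\mid s)}{(1-\lambda)\beta(a\mid s)+\lambda\pi(a\mid s)}. \tag{3}
$$

### 3.3 What should stability mean?

Given a class $\mathcal F$, a *run* is a sequence in $\mathcal F$ satisfying

$$
Q_{t+1}\in\arg\min_{Q\in\mathcal F}\mathcal L(Q,\ r+\gamma PV_t),\qquad V_t:=V_{Q_t}.
$$

As in the min-max form of CQL, the actor inside the penalty responds to the critic being fitted.

A class is *$g$-convex* if $\{g\circ Q:Q\in\mathcal F\}$ is convex. This covers linear critics under the squared loss and log-linear critics under the Poisson loss. A $g$-convex class is *admissible* if the minimum is attained for every target $r+\gamma PV$ with $V\ge0$. Compactness suffices. For the squared loss with $\lambda<1$, so does a linear class with nonsingular feature covariance.

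A *tabular solution* is a critic $Q^\circ$ that minimizes $\mathcal L(\cdot,r+\gamma PV^\circ)$ over all critics, where $V^\circ=V_{Q^\circ}$.

Fix $\gamma$ and $\lambda$. A loss is **stable** if, for every MDP, trajectory data, actor and admissible class, the values $V_t$ of all runs converge to a common limit. It is **stable under realizability** if this holds whenever the class contains a tabular solution. The limit must then be $V^\circ$, because the constant sequence $Q^\circ$ is a run.

## 4 A Stability Threshold for Critic Regularization

We analyze the backup and the fit separately, and then show that the resulting range of coefficients cannot be enlarged. Full proofs are in Appendix A.

For the power loss of degree $q\in[1,2]$, define

$$
D(u,v)=\int_v^u\big(g(z)-g(v)\big)\,dz,\qquad d(f,\bar f)=\big(\mathbb E[D(f,\bar f)]\big)^{1/q}.
$$

For $q=2$, $d(f,\bar f)=\|f-\bar f\|/\sqrt2$. For $q=1$, $d$ is the generalized KL divergence. The backup from state values to targets always contracts:

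**Lemma 4.1.** *Let $q\in[1,2]$, and let $V,\bar V$ be state functions, positive if $q<2$. Then $d(r+\gamma PV,\ r+\gamma P\bar V)\le\gamma\,d(V,\bar V)$.*

Any instability therefore comes from the fit, which turns targets at the dataset's actions into values at the actor's actions. Without regularization, this step can amplify differences without bound. With regularization, the amplification is at most $1/\kappa_q(\lambda)$, where

$$
\kappa_q(\lambda)=(q\lambda)^{1/q}\Big(\frac{q(1-\lambda)}{q-1}\Big)^{1-1/q},\qquad \kappa_1(\lambda)=\lambda .
$$

**Lemma 4.2.** *Let $q\in[1,2]$ and $\kappa_q(\lambda)>0$, and let $y,\bar y$ be targets, positive if $q<2$. Suppose that $Q$ minimizes $\mathcal L(\cdot,y)$ over a $g$-convex class containing $\bar Q$, and that $\bar Q$ minimizes $\mathcal L(\cdot,\bar y)$ over a convex class containing $Q$. Then*

$$
\kappa_q(\lambda)\,d(V_Q,V_{\bar Q})\le d(y,\bar y).
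$$

*Proof sketch.* The two optimality conditions add up to an inequality with a term for the dataset's actions and a term for the actor's actions. Joint convexity of $D$ lets us cancel the first term. The second term, which comes from the penalty, controls exactly the values that the next backup uses.

The quantity $-\log\kappa_q(\lambda)$ is the KL divergence between Bernoulli distributions with means $1/q$ and $\lambda$. Thus $\kappa_q(\lambda)\le1$, with equality exactly when $\lambda=1/q$. Combining the lemmas gives convergence.

**Theorem 4.3.** *Consider any MDP, trajectory data, actor and admissible class.*

*(a) Use the squared loss with $\lambda_*<\lambda<1-\lambda_*$. There is a fixed point $\hat Q\in\mathcal F$, with $\hat V=V_{\hat Q}$, such that every run satisfies $\|Q_t-\hat Q\|\to0$ and*

$$
\|V_t-\hat V\|\le\Big(\frac{\gamma}{2\sqrt{\lambda(1-\lambda)}}\Big)^{t}\,\|V_0-\hat V\|\longrightarrow0 .
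$$

*(b) Let $1/2\le\lambda\le1$ and use the power loss of degree $1/\lambda$. If the class contains a tabular solution, every run satisfies $d(V_t,V^\circ)\le\gamma^t\,d(V_0,V^\circ)$.*

The rates do not depend on the features, the number of actions, or the distance between the actor and the behavioral policy. Our main result is that no other loss is stable on a larger range.

**Theorem 4.4.** *Fix $\gamma\in(0,1)$ and $\lambda\in[0,1]\setminus\{\lambda_*,1-\lambda_*\}$.*

*(a) A stable loss exists if and only if $\lambda_*<\lambda<1-\lambda_*$.*

*(b) A loss that is stable under realizability exists if and only if $\lambda>\lambda_*$.*

*Both impossibility statements hold already for deterministic MDPs, the greedy actor, and critics with one parameter.*

As $\gamma\to1$, the interval in (a) shrinks to the point $1/2$. Hence $1/2$ is the only coefficient that admits a stable loss at every horizon. The coefficient $1$ admits one at no horizon, although the Poisson loss makes it stable under realizability. For the classifier loss, even realizability does not help.

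**Proposition 4.5.** *For every $\gamma\in(0,1)$ and $\lambda\in[0,1]$, the classifier loss is not stable under realizability. The failure also occurs with logits that are affine in the parameter.*

**Limitations.** The limits above approximate the regularized value, which generally differs from the optimal value. We do not prove a return guarantee for a policy extracted from an approximate critic. The impossibility results concern losses of the form (2), and Theorem 4.4 leaves out the two endpoints.

### 4.1 Extensions of the Analysis

Appendix B proves three extensions. *First*, exact minimization can be replaced by one stochastic gradient step. Let $Q_\theta=\theta^\top\phi$, let $V_\theta$ be its value under the greedy actor, and let $a_t^*$ be any maximizer of $Q_{\theta_t}(s_t,\cdot)$. Along one behavioral trajectory, update

$$
\theta_{t+1}=\theta_t+\alpha_t\Big[\big(r_t+\gamma V_{\theta_t}(s_{t+1})-(1-\lambda)Q_{\theta_t}(s_t,a_t)\big)\phi(s_t,a_t)-\lambda V_{\theta_t}(s_t)\phi(s_t,a_t^*)\Big]. \tag{4}
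$$

For $\lambda=0$ this is Q-learning with backed-up values clipped at zero. It uses no target network, projection or behavioral probabilities.

**Theorem 4.6.** *Suppose that the behavioral chain never terminates and is irreducible with stationary distribution $p$. Suppose also that $\mathbb E[\phi\phi^\top]\succeq\sigma I$ with $\sigma>0$. Let $\lambda_*<\lambda<1-\lambda_*$ and $\alpha_t=c/(t+1)$ with $c>0$. Then $\theta_t$ converges almost surely to the parameter $\hat\theta$ of $\hat Q$. The mean squared error is $O(1/t)$ if $2c\mu>1$, where $\mu=\sigma\big(1-\lambda-\frac{\gamma^2}{4\lambda}\big)$.*

*Second*, the limit approximates the tabular solution when the class does. It also cannot collapse toward zero, as it can under a ridge penalty.

**Proposition 4.7.** *Use the squared loss, $\lambda=1/2$, and an admissible class.*

*(a) If some critic in the class is uniformly within $\varepsilon$ of a tabular solution, then*

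$$
\|\hat V-V^\circ\|\le\frac{4\varepsilon}{1-\gamma}+\sqrt{\frac{2\varepsilon\,\mathbb E[V^\circ]}{1-\gamma}} .
$$

*(b) If the actor is greedy, Eq. (1) holds with equality, and the class is closed under adding constants, then $\mathbb E[\hat V]\ge\mathbb E[V^\beta]$.*

*Third*, the rule $q=1/\lambda$ prevents blow-up for every $\lambda>0$, even on nonconvex classes such as neural networks. Only the output scale has to be optimized.

**Proposition 4.8.** *Let $\lambda\in(0,1]$ and use the power loss of degree $q=1/\lambda$. Let $Q_t$ be any positive critics such that $c=1$ minimizes $\mathcal L(cQ_{t+1},r+\gamma PV_t)$ over $c>0$. Then $\|V_{t+1}\|_{L^q}\le\|r\|_{L^q}+\gamma\|V_t\|_{L^q}$.*

## 5 Worked Examples

Both examples use the squared loss and are solved exactly.

### 5.1 Why can more regularization hurt?

Take one state with two self-loops. The data always take $a$, and a fixed actor always takes $a'$. Let $Q_\theta(a)=\theta$ and $Q_\theta(a')=\rho\theta$ with $\rho>0$. Starting from $\theta_0\ge0$,

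$$
\theta_{t+1}=\frac{r(a)+\gamma\rho\,\theta_t}{1-\lambda+\lambda\rho^2}.
$$

The penalty moves curvature from the dataset's action to the actor's action, and stability needs some curvature on each. The slope equals $2$ for $\lambda=0$ and $\rho=2/\gamma$. It also equals $2$ for $\lambda=1$ and $\rho=\gamma/2$. For $0<\lambda<1$, its maximum over $\rho$ is $\gamma/(2\sqrt{\lambda(1-\lambda)})$. The rate in Theorem 4.3(a) is therefore exact.

### 5.2 Is the stable method just one-step RL?

Take $\lambda=1/2$, the greedy actor and a tabular critic. At a state with two equally likely actions and targets $y_1>3y_2\ge0$, the minimizer of Eq. (2) is $Q=(2y_1/3,\ 2y_2)$. The first action is then strictly greedy.

At the initial state, the agent can terminate with reward $(0.6\gamma)^n$ or enter a chain of $n$ states. In each chain state, one action advances and the other terminates. Advancing from the last state ends the episode with reward $1$, and all other rewards are zero. The behavioral policy is uniform.

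The regularized target for entering the chain is $(2\gamma/3)^n$. This exceeds $3(0.6\gamma)^n$ for $n\ge11$, so the greedy policy is optimal and earns $\gamma^n$. The behavioral Q-value of entering is only $(\gamma/2)^n$. The one-step objective of Eysenbach et al. (2023) is maximized by $\pi\propto\beta Q^\beta$. That policy enters with probability at most $(5/6)^n$, and earns at most $2(5/6)^n\gamma^n$.

## 6 Conclusion

Critic regularization can give a multi-step method the convergence rate of one-step RL. The coefficient that does so on every convex class is $1/2$, whereas the tabular equivalence uses $1$. Losses that agree on a table behave very differently with function approximation, and none of them is stable for $\lambda<\lambda_*$.

## Appendices

Appendix A proves the main results, and Appendix B proves the extensions.

## A Proofs

### A.1 Proof of Lemma 4.1

Taylor's formula gives

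$$
D(u,v)=\int_0^1\frac{(1-\tau)(u-v)^2}{\big((1-\tau)v+\tau u\big)^{2-q}}\,d\tau .
$$

For $q=2$ this is $(u-v)^2/2$ on all of $\mathbb R^2$. Set $D(0,0)=0$. The formula shows that $D$ is homogeneous of degree $q$ and that $D(u+r,v+r)\le D(u,v)$ for $r>0$.

It also shows that $D$ is jointly convex, which is a known fact (Bauschke and Borwein, 2001). Indeed, $x^2/z$ is jointly convex and nonincreasing in $z>0$, and the denominator is concave in $(u,v)$.

Apply these three properties, placing any missing transition mass at $(0,0)$:

$$
D(r+\gamma PV,\ r+\gamma P\bar V)\le\gamma^qD(PV,P\bar V)\le\gamma^q\,P\big[D(V,\bar V)\big].
$$

Take expectations and use Eq. (1). ∎

### A.2 Proof of Lemma 4.2

**Step 1: optimality conditions.** Let $Q$ minimize $\mathcal L(\cdot,y)$ over a class that contains $Q'$. Write $M=M_Q$ and $M'=M_{Q'}$. If the class is $g$-convex, then

$$
\mathbb E\big[((1-\lambda)Q-y)(g(Q')-g(Q))\big]+\lambda\,\mathbb E\big[M(g(M')-g(M))\big]\ge0. \tag{5}
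$$

If the class is convex, then

$$
\mathbb E\big[((1-\lambda)Q-y)\,g'(Q)(Q'-Q)\big]+\lambda\,\mathbb E\big[Mg'(M)(M'-M)\big]\ge0. \tag{6}
$$

To prove Eq. (5), define $Q_\tau$ by $g(Q_\tau)=(1-\tau)g(Q)+\tau g(Q')$. Convexity of the maximum gives

$$
M_{Q_\tau}\le g^{-1}\big((1-\tau)g(M)+\tau g(M')\big).
$$

Substitute this bound for $M_{Q_\tau}$ in the loss. Since $\Psi$ is increasing on nonnegative arguments, the result is at least $\mathcal L(Q_\tau,y)\ge\mathcal L(Q,y)$, with equality at $\tau=0$. Its right derivative at $0$ is therefore nonnegative, and this is Eq. (5). The same argument along $Q_\tau=(1-\tau)Q+\tau Q'$, with $M_{Q_\tau}\le(1-\tau)M+\tau M'$, gives Eq. (6).

**Step 2: adding the conditions.** Write $\bar M=M_{\bar Q}$, and set

$$
X=\mathbb E[D(Q,\bar Q)],\qquad Y=\mathbb E[D(y,\bar y)],\qquad Z=\mathbb E[D(M,\bar M)].
$$

The partial derivatives of $D$ are $\partial_1D(u,v)=g(u)-g(v)$ and $\partial_2D(u,v)=-g'(v)(u-v)$. Apply Eq. (5) at $Q$ with comparator $\bar Q$, and Eq. (6) at $\bar Q$ with comparator $Q$:

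$$
\mathbb E\big[((1-\lambda)Q-y)\,\partial_1D(Q,\bar Q)\big]+\lambda\,\mathbb E\big[M\,\partial_1D(M,\bar M)\big]\le0,
$$

$$
\mathbb E\big[((1-\lambda)\bar Q-\bar y)\,\partial_2D(Q,\bar Q)\big]+\lambda\,\mathbb E\big[\bar M\,\partial_2D(M,\bar M)\big]\le0.
$$

Add them and use Euler's identity $u\,\partial_1D+v\,\partial_2D=qD$:

$$
q(1-\lambda)X+q\lambda Z\le\mathbb E\big[\nabla D(Q,\bar Q)\cdot(y,\bar y)\big].
$$

**Step 3: cancelling $X$.** For $c>0$, the function $D$ lies above its tangent plane at $(cQ,c\bar Q)$. By homogeneity, this says that

$$
D(y,\bar y)\ge c^{q-1}\nabla D(Q,\bar Q)\cdot(y,\bar y)-(q-1)c^qD(Q,\bar Q).
$$

Together with Step 2, we obtain

$$
c^{q-1}\big(q(1-\lambda)-(q-1)c\big)X+c^{q-1}q\lambda Z\le Y. \tag{7}
$$

If $q>1$, choose $c=q(1-\lambda)/(q-1)$, which removes the first term. If $q=1$, the first term is nonnegative and can be dropped. In both cases $\kappa_q(\lambda)^qZ\le Y$. Finally, Jensen's inequality over $B$ gives $\mathbb E[D(V_Q,V_{\bar Q})]\le Z$. ∎

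### A.3 Proof of Theorem 4.3

(a) For the squared loss, $g$-convexity is convexity. Lemma 4.2 thus applies to any two minimizers in $\mathcal F$. For $V\ge0$, let $TV=V_Q$, where $Q$ minimizes $\mathcal L(\cdot,r+\gamma PV)$ over $\mathcal F$. Lemma 4.2 with $y=\bar y$ shows that $T$ is well defined.

By Lemmas 4.1 and 4.2, $T$ has Lipschitz constant $\gamma/\kappa_2(\lambda)=\gamma/(2\sqrt{\lambda(1-\lambda)})$. This is less than one exactly when $\lambda_*<\lambda<1-\lambda_*$. Banach's theorem gives the fixed point $\hat V$ and the rate. Let $\hat Q$ be a minimizer for the target $r+\gamma P\hat V$. Eq. (7) with $c=1-\lambda$ gives $(1-\lambda)\|Q_{t+1}-\hat Q\|\le\gamma\|V_t-\hat V\|$.

(b) The critic $Q_{t+1}$ is optimal in a $g$-convex class containing $Q^\circ$. The critic $Q^\circ$ is optimal in the convex class of all critics. Apply Lemmas 4.2 and 4.1, and use $\kappa_q(1/q)=1$. ∎

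### A.4 Proof of Theorem 4.4

The "if" statements follow from Theorem 4.3, since $D(u,v)\to0$ for fixed $v$ implies $u\to v$. For the converses we use chains with geometric features, a familiar source of error amplification (Tsitsiklis and Van Roy, 1996; Wang et al., 2021).

**Step 1: a test for repulsion.** Let $\mathcal F=\{Q_\theta:|\theta|\le\eta\}$, and suppose that the derivative

$$
G(\theta',\theta)=\partial_{\theta'}\mathcal L(Q_{\theta'},\ r+\gamma PV_{Q_\theta})
$$

exists. Suppose that $G(0,\theta)\ne0$ for all $\theta\ne0$. Suppose also that, up to a positive constant factor,

$$
G(\theta',\theta)=A\theta'-N\theta+o(|\theta|+|\theta'|)\quad\text{with }N>A>0. \tag{8}
$$

Then no run with $\theta_0\ne0$ has $\theta_t\to0$.

Indeed, an interior minimizer satisfies $G(\theta_{t+1},\theta_t)=0$, so $\theta_t\neq0$ implies $\theta_{t+1}\ne0$. If $\theta_t\to0$, the minimizers are eventually interior. Eq. (8) then gives $(A+o(1))|\theta_{t+1}|\ge(N-o(1))|\theta_t|$. So $|\theta_t|$ is eventually increasing, a contradiction.

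Steps 2 and 3 fix an arbitrary loss and use the greedy actor. Their classes have the form $g(Q_\theta)=g(Q_{\mathrm{base}})+\theta\phi$ with $\eta$ small. These classes are compact and $g$-convex, hence admissible. In both, $V_{Q_\theta}(s_1)$ is strictly increasing in $\theta$, so $V_t\to V_{Q_{\mathrm{base}}}$ would force $\theta_t\to0$. It suffices to show that $Q_{\mathrm{base}}$ is a fixed point and that the test applies.

**Step 2: $\lambda<\lambda_*$, with realizability.** Choose $b\in(0,1)$ such that $w:=\lambda+(1-\lambda)b<\lambda_*$, and put $\rho=\gamma/(2w)$. Then $4w(1-w)<\gamma^2$. Also $\rho>1$, because $2\lambda_*\le\gamma^2$.

Take states $s_0,\dots,s_n$ with uniform $p$. For $i<n$, state $s_i$ has one action, which pays $1-\gamma$ and leads to $s_{i+1}$. State $s_n$ has two terminating actions. Action $a^+$ has behavioral probability $b$ and pays $w/b$. Action $a^-$ pays $(1-\lambda)/2$. Eq. (1) holds.

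Let $Q_{\mathrm{base}}$ equal $1/2$ at $(s_n,a^-)$ and $1$ elsewhere. We check that it is a tabular solution. At $s_i$ with $i<n$, the penalty vanishes and the target is $1$. At $s_n$, the loss is bounded below by the loss for the fixed actor that plays $a^+$. By Eq. (3), that lower bound is minimized at $(1,1/2)$, where the two losses agree.

Set $\phi(s_i)=\rho^i$ for $i<n$, $\phi(s_n,a^+)=\rho^n$ and $\phi(s_n,a^-)=0$. Write

$$
u_i(\theta)=g^{-1}\big(g(1)+\theta\rho^i\big)=1+\frac{\theta\rho^i}{g'(1)}+o(\theta).
$$

For small $\eta$, action $a^+$ remains strictly greedy, and

$$
(n+1)G(\theta',\theta)=\sum_{i<n}\rho^i\big[u_i(\theta')-1-\gamma(u_{i+1}(\theta)-1)\big]+w\rho^n\big[u_n(\theta')-1\big].
$$

Each $u_i(\theta)-1$ has the sign of $\theta$, so $G(0,\theta)\ne0$ for $\theta\ne0$. The expansion in Eq. (8) has $A=\sum_{i<n}\rho^{2i}+w\rho^{2n}$ and $N=\gamma\sum_{i<n}\rho^{2i+1}$. As $n\to\infty$,

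$$
\rho^{-2n}(A-N)\longrightarrow\frac{w\rho^2-\gamma\rho+1-w}{\rho^2-1}=\frac{4w(1-w)-\gamma^2}{4w(\rho^2-1)}<0 .
$$

So the test applies for large $n$.

**Step 3: $\lambda>1-\lambda_*$, without realizability.** Put $\rho=\gamma/(2\lambda)<1$. Take states $s_0,\dots,s_n,z$ with uniform $p$, and one dataset action at each state. For $i<n$, this action pays $1-\gamma$ at $s_i$ and leads to $s_{i+1}$. At $s_n$ it pays $1$ and terminates. At $z$ it pays $1+\lambda\rho^{-n}$ and terminates. State $s_0$ also has a terminating action $a^+$ that the data never take. Eq. (1) holds.

Let $Q_{\mathrm{base}}$ equal $2$ at $(s_0,a^+)$ and $1$ elsewhere. Set $\phi(s_0,a^+)=0$. On the dataset actions, set $\phi(s_i)=\rho^i$ and $\phi(z)=-\rho^n$. For small $\eta$, action $a^+$ remains strictly greedy. With $u_i$ as in Step 2, the states contribute the following terms to $(n+2)G(\theta',\theta)$:

- State $s_0$ contributes $(1-\lambda)(u_0(\theta')-1)-\gamma(u_1(\theta)-1)-\lambda$.
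- State $s_i$ with $0<i<n$ contributes $\rho^i[u_i(\theta')-1-\gamma(u_{i+1}(\theta)-1)]$.
- State $s_n$ contributes $\rho^n[u_n(\theta')-1]$.
- State $z$ contributes $-\rho^n[u_n(-\theta')-1]+\lambda$.

The constants $\pm\lambda$ cancel, so $G(0,0)=0$. Since $G(\cdot,0)$ is increasing, $Q_{\mathrm{base}}$ is a fixed point. As before, $G(0,\theta)\ne0$ for $\theta\ne0$. The expansion in Eq. (8) has $A=1-\lambda+\sum_{i=1}^n\rho^{2i}+\rho^{2n}$ and $N=\gamma\sum_{i<n}\rho^{2i+1}$. As $n\to\infty$,

$$
A-N\longrightarrow\frac{\lambda\rho^2-\gamma\rho+1-\lambda}{1-\rho^2}=\frac{4\lambda(1-\lambda)-\gamma^2}{4\lambda(1-\rho^2)}<0 .
$$

So the test applies for large $n$. ∎

### A.5 Why not use the classifier loss?

We prove Proposition 4.5 with one action per state. The penalty then vanishes for every $\lambda$, so the failure already occurs on-policy.

Let $b=\gamma^2/8$. State $s_0$ pays $1-\gamma$, moves to $s_1$ with probability $b$, and otherwise terminates. State $s_1$ pays $1/b$ and terminates. Take $p\propto(1,b)$. The tabular solution is $Q^\circ=(1,1/b)$.

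Let $Q_\theta$ be any short $C^1$ curve through $Q^\circ$ at $\theta=0$ with tangent $(1,2/(\gamma b))$. It can be chosen affine in $g(Q)$, or affine in the logit $\log Q$. Then

$$
(1+b)G(\theta',\theta)=\partial_{\theta'}g(Q_{\theta'}(s_0))\big[Q_{\theta'}(s_0)-1+\gamma-\gamma bQ_\theta(s_1)\big]+b\,\partial_{\theta'}g(Q_{\theta'}(s_1))\big[Q_{\theta'}(s_1)-\tfrac1b\big].
$$

Both brackets vanish at $(0,0)$. Using $g'(x)=1/(x(1+x))$, we obtain Eq. (8) with

$$
N=1,\qquad A=\frac12+\frac{4b}{\gamma^2(1+b)}=\frac12+\frac1{2(1+b)}<1 .
$$

Since $Q_\theta(s_1)$ is strictly increasing, $G(0,\theta)\ne0$ for $\theta\ne0$. By Step 1 of Appendix A.4, no run that starts away from $Q^\circ$ converges to it. ∎

## B Proofs of the Extensions

### B.1 Proof of Theorem 4.6

Write $|\cdot|$ for the Euclidean norm. Set $e=\theta-\hat\theta$, $\Delta Q=Q_\theta-\hat Q$ and $\Delta V=V_\theta-\hat V$. Constants $C$ may change between lines.

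**Step 1: drift.** For a transition $x=(s,a,s')$, let $F(\theta,x)$ be the bracket in Eq. (4), and define

$$
H(\theta,x)=\big((1-\lambda)Q_\theta(s,a)-r(s,a)-\gamma V_\theta(s')\big)\Delta Q(s,a)+\lambda V_\theta(s)\Delta V(s).
$$

If $V_\theta(s)>0$, then $Q_\theta(s,a^*)=V_\theta(s)$ and $\hat Q(s,a^*)\le\hat V(s)$, so $e^\top\phi(s,a^*)\ge\Delta V(s)$. Hence $e^\top F\le-H$ in all cases.

Let $\bar H(\theta)$ be the stationary mean of $H$. Subtract from it the nonnegative left side of Eq. (6), taken at $\hat Q$ with comparator $Q_\theta$. The Cauchy–Schwarz inequality and stationarity give

$$
\bar H(\theta)\ge(1-\lambda)\|\Delta Q\|^2-\gamma\|\Delta Q\|\|\Delta V\|+\lambda\|\Delta V\|^2\ge\Big(1-\lambda-\frac{\gamma^2}{4\lambda}\Big)\|\Delta Q\|^2\ge\mu|e|^2 .
$$

**Step 2: Markov noise.** We use the Poisson equation method (Benveniste et al., 1990). Although $F$ is discontinuous in $\theta$, the function $H$ is a sum of products of Lipschitz functions. We have

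$$
|F|\le C(1+|e|),\qquad|H|\le C(1+|e|^2),\qquad|H(\theta,x)-H(\theta',x)|\le C(1+|e|+|e'|)\,|\theta-\theta'|.
$$

The transitions $x_t$ form a finite irreducible chain with some kernel $K$. So $U-KU=H-\bar H$ has a solution $U(\theta,\cdot)$ that is a fixed linear function of $H(\theta,\cdot)$. It obeys the same two bounds as $H$.

Put $W_t=|e_t|^2-2\alpha_tU(\theta_t,x_t)$. Note that $\theta_{t+1}$ is determined by $x_0,\dots,x_t$, that $|\theta_{t+1}-\theta_t|\le C(1+|e_t|)/t$, and that $\alpha_t-\alpha_{t+1}\le C/t^2$. Therefore

$$
\begin{aligned}
\mathbb E[W_{t+1}\mid x_0,\dots,x_t]&\le|e_t|^2-2\alpha_t(H+KU)(\theta_t,x_t)+C(1+|e_t|^2)/t^2\\
&\le W_t-2\mu\alpha_t|e_t|^2+C(1+|e_t|^2)/t^2 .
\end{aligned}
$$

Also $\big|W_t-|e_t|^2\big|\le C(1+|e_t|^2)/t$. In particular, $1+W_t\ge(1+|e_t|^2)/2$ after a deterministic time.

**Step 3: convergence.** The theorem of Robbins and Siegmund (1971) concerns nonnegative adapted sequences with $\mathbb E[\xi_{t+1}\mid\text{past}]\le(1+\epsilon_t)\xi_t-\zeta_t$ and $\sum\epsilon_t<\infty$. It states that, almost surely, $\xi_t$ converges and $\sum\zeta_t<\infty$. Apply it to $\xi_t=1+W_t$. Then $|e_t|^2$ converges and $\sum\alpha_t|e_t|^2<\infty$, so $e_t\to0$.

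For the rate, let $m_t=\max\{0,\mathbb E[W_t]\}$. For large $t$, Step 2 gives

$$
m_{t+1}\le\Big(1-\frac{2\mu c}{t+1}+\frac C{t^2}\Big)m_t+\frac C{t^2}.
$$

If $2\mu c>1$, induction gives $m_t=O(1/t)$. The comparison between $W_t$ and $|e_t|^2$ then gives $\mathbb E|e_t|^2=O(1/t)$. ∎

### B.2 Proof of Proposition 4.7

(a) Let $Q^\circ+h\in\mathcal F$ with $|h|\le\varepsilon$ everywhere. Write $\hat M,M^\circ$ for $M_{\hat Q},M_{Q^\circ}$, and set $\Delta Q=\hat Q-Q^\circ$, $\Delta M=\hat M-M^\circ$ and $\Delta y=\gamma P(\hat V-V^\circ)$.

Apply Eq. (6) at $\hat Q$ with comparator $Q^\circ+h$, and at $Q^\circ$ with comparator $\hat Q-h$. Adding $\pm h$ to a critic changes $M$ by at most $\varepsilon$. The sum of the two inequalities therefore gives

$$
\mathbb E\big[(\tfrac12\Delta Q-\Delta y)(h-\Delta Q)\big]+\tfrac12\mathbb E\big[\hat M(\varepsilon-\Delta M)+M^\circ(\varepsilon+\Delta M)\big]\ge0 .
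$$

Let $R^2=(\|\Delta Q\|^2+\|\Delta M\|^2)/2$. Since $\|\Delta y\|\le\gamma\|\Delta M\|$, we have $\mathbb E[\Delta y\,\Delta Q]\le\gamma R^2$. Rearranging,

$$
(1-\gamma)R^2\le\varepsilon\big(\tfrac12\|\Delta Q\|+\tfrac12\|\Delta M\|+\|\Delta y\|\big)+\varepsilon\,\mathbb E[V^\circ]\le(1+\sqrt2)\,\varepsilon R+\varepsilon\,\mathbb E[V^\circ].
$$

Thus $R\le(1+\sqrt2)\varepsilon/(1-\gamma)+\sqrt{\varepsilon\,\mathbb E[V^\circ]/(1-\gamma)}$. The claim follows from $\|\hat V-V^\circ\|\le\|\Delta M\|\le\sqrt2R$.

(b) Apply Eq. (6) at $\hat Q$ with comparator $\hat Q+1$. This raises $M$ by at most $1$. Since $\hat Q\le\hat V$ for the greedy actor,

$$
\mathbb E[r]+\gamma\,\mathbb E[\hat V]\le\tfrac12\mathbb E[\hat Q]+\tfrac12\mathbb E[\hat V]\le\mathbb E[\hat V].
$$

By stationarity, $\mathbb E[r]=(1-\gamma)\,\mathbb E[V^\beta]$. ∎

### B.3 Proof of Proposition 4.8

Write $Q=Q_{t+1}$ and $y=r+\gamma PV_t$. Set the derivative in $c$ to zero at $c=1$, and apply Young's inequality:

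$$
(1-\lambda)\mathbb E[Q^q]+\lambda\,\mathbb E[M_Q^q]=\mathbb E[yQ^{q-1}]\le\tfrac1q\,\mathbb E[y^q]+\big(1-\tfrac1q\big)\mathbb E[Q^q].
$$

For $\lambda=1/q$, the terms in $\mathbb E[Q^q]$ cancel. Jensen's inequality, Minkowski's inequality and Eq. (1) then give

$$
\|V_{t+1}\|_{L^q}\le\|M_Q\|_{L^q}\le\|y\|_{L^q}\le\|r\|_{L^q}+\gamma\|V_t\|_{L^q}.\qquad∎
$$
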